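\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{On Gaussian Cayley matrices, without the\\ classification of finite simple groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandeira, Kunisky, Mixon, and Zeng estimated the expected spectral norm of the Gaussian Cayley matrix of a nontrivial finite group, relying on the classification of finite simple groups in the nonabelian simple case.
We reprove their theorem in full from a union bound and textbook character theory.
The key step is a classification-free proof that a nonabelian finite simple group has $e^{O(d)}$ irreducible complex representations of degree at most $d$.
\end{abstract}

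\section{Introduction}

Let $G$ be a group of finite order $n$, and let $\rho(g)$ be the $n\times n$ permutation matrix of left multiplication by $g\in G$.
Weighting these matrices by independent standard Gaussian variables $x_g$ produces the \textit{Gaussian Cayley matrix}
\[
X_G:=\sum_{g\in G}x_g\rho(g).
\]
Bandeira, Kunisky, Mixon, and Zeng~\cite{BKMZ} introduced this model as a test for matrix concentration inequalities.
The noncommutative Khintchine inequality determines $\mathbb{E}\|X_G\|$ up to a factor of order $\sqrt{\log n}$, and their main theorem shows that both ends of this range occur:

\begin{theorem}[Theorem~1 in~\cite{BKMZ}]
\label{thm.main}
For a finite group $G$ of order $n\geq2$, write $\Sigma$ for its set of irreducible complex representations up to isomorphism, write $d_\pi$ for the degree of $\pi$, and define
\[
m(G):=\inf_{s\geq0}\bigg(s+\sum_{\pi\in\Sigma}\frac{1}{\sqrt{d_\pi}}e^{-d_\pi s^2/2}\bigg).
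\]
Every such group satisfies\footnote{The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to universal constant factors. The hypothesis $n\geq2$ is implicit in~\cite{BKMZ}, since $\log1=0$.}
\[
\sqrt{n}\lesssim\mathbb{E}\|X_G\|\lesssim\sqrt{n}\cdot m(G)\lesssim\sqrt{n\log n},
\]
and in addition,
\begin{itemize}
\item[(a)] $\mathbb{E}\|X_G\|\asymp\sqrt{n}\cdot m(G)\asymp\sqrt{n\log n}$ for abelian $G$;
\item[(b)] $\mathbb{E}\|X_G\|\asymp\sqrt{n}\cdot m(G)\asymp\sqrt{n}$ for nonabelian simple $G$.
\end{itemize}
\end{theorem}

The difficulty lies in~(b), which is deduced in~\cite{BKMZ} from the classification of finite simple groups.
We give a proof that treats all nonabelian simple groups at once, and whose deepest ingredient is Brauer's characterization of characters.
Let $r_d(H)$ denote the number of irreducible complex characters of a finite group $H$ that have degree at most $d$.
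Our main contribution is a short proof of the following bound that does not use the classification:

\begin{theorem}
\label{thm.count}
There is a universal constant $C>0$ such that $r_d(G)\leq e^{Cd}$ for every nonabelian finite simple group $G$ and every integer $d\geq1$.
\end{theorem}

Section~2 reviews what earlier arguments require.
We prove Theorem~\ref{thm.count} in Section~3, and in Section~4, we deduce Theorem~\ref{thm.main} using only estimates for scalar Gaussian variables.
Section~5 discusses the scope of the method.

\section{The cost of existing proofs}

The probabilistic part of the proof in~\cite{BKMZ} passes to complex Gaussian coefficients in order to obtain independent blocks, and it then invokes Gordon's theorem, Gaussian concentration of measure, and the noncommutative Khintchine inequality.
We will need none of these.
The algebraic part is the following:

\begin{proposition}[Lemma~9 in~\cite{BKMZ}]
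\label{prop.bkmz}
For some universal $\epsilon>0$, the number of irreducible representations of degree less than $\epsilon\log|G|$ is bounded uniformly over all nonabelian finite simple groups $G$.
\end{proposition}

This is verified one family at a time, using the classification, results on the small degrees of symmetric groups, and tables of minimal degrees for groups of Lie type.
Theorem~\ref{thm.count} asks for less, but it cannot be avoided.
Indeed, if $m(G)<M$, then the sum in the definition of $m(G)$ is less than $M$ for some $s<M$, and so $r_d(G)\leq M\sqrt{d}\,e^{dM^2/2}$.
Thus, Theorem~\ref{thm.main}(b) implies Theorem~\ref{thm.count}.
In particular, sharper matrix concentration inequalities, such as the one recently applied to Gaussian Cayley matrices in~\cite{BKNPW}, do not remove the need to count representations.

One might try to prove Theorem~\ref{thm.count} from the trivial bound $r_d(G)\leq|G|$.
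If a nonabelian finite simple group $G$ has a nontrivial representation of degree at most $d$, then an elementary argument of Gowers~\cite{Gowers} gives $|G|\leq e^{O(d^2)}$.
Blichfeldt's form of Jordan's theorem improves this to $e^{O(d^2/\log d)}$, and according to~\cite{Muller}, no better form is known without the classification.
In any case, this approach must fail, since the alternating group of order $(d+1)!/2$ has a representation of degree $d$.

It is more fruitful to compare with nilpotent subgroups, as Liebeck and Pyber~\cite{LiebeckP} did:

\begin{proposition}
\label{prop.lp}
Every finite group $G$ has a nilpotent subgroup $N$ such that $G$ has at most $|N|^3$ irreducible characters.
\end{proposition}

Together with Lemma~\ref{lem.nilpotent} below, this implies Theorem~\ref{thm.count}, but Proposition~\ref{prop.lp} also depends on the classification.
In the next section, we prove a substitute for it that counts only characters of small degree.
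Neither Proposition~\ref{prop.bkmz} nor Proposition~\ref{prop.lp} is used in what follows.

\section{Counting representations using character theory}

We write $k_p$ for the largest power of a prime $p$ that divides $k$, and $C_H(Q)$ for the centralizer of $Q$ in $H$.
A \textit{virtual character} is an integer combination of irreducible characters, and $\langle\cdot,\cdot\rangle$ is the inner product in which the irreducible characters are orthonormal.
Recall that a finite group is nilpotent precisely when it is the direct product of its Sylow subgroups, in which case its maximal subgroups are normal of prime index.
We use three standard facts; see Theorem~3.7, Corollary~6.14, and Theorem~8.4 in~\cite{Isaacs}.

\begin{proposition}
\label{prop.textbook}
Let $H$ be a finite group.
\begin{itemize}
\item[(i)] For every irreducible character $\chi$ and conjugacy class $K$, both $\chi(K)$ and $\omega_\chi(K):=|K|\chi(K)/\chi(1)$ are algebraic integers.
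\item[(ii)] If $H$ is nilpotent, then each of its irreducible representations is induced from a one-dimensional representation of a subgroup.
\item[(iii)] \textup{(Brauer)} A class function on $H$ is a virtual character if its restriction to every nilpotent subgroup is a virtual character.
\end{itemize}
\end{proposition}

Our plan is to repeatedly replace the group by the centralizer of a large $p$-subgroup, using a new prime each time.
Each replacement shrinks $r_d$ by at most roughly the square of the order of that $p$-subgroup.
These $p$-subgroups commute with each other, and so the total loss is governed by the order of a single nilpotent subgroup.

We start by bounding this order.
The ingredients here are classical: the commutator trick of Bieberbach and Frobenius (see~\cite{Muller}), a pigeonhole argument in the style of Blichfeldt, and a variant of Dixon's bound for nilpotent permutation groups~\cite{Dixon}.

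\begin{lemma}
\label{lem.nilpotent}
If $G\leq\operatorname{U}(d)$ is a nonabelian finite simple group, then every nilpotent subgroup of $G$ has order at most $26^d$.
\end{lemma}

\begin{proof}
Select $g\in G\setminus\{I\}$ that minimizes $\delta:=\|g-I\|$.
Some conjugate $h$ of $g$ fails to commute with $g$, since otherwise the conjugates of $g$ would generate an abelian normal subgroup.
Then
\[
\delta\leq\|ghg^{-1}h^{-1}-I\|=\|(g-I)(h-I)-(h-I)(g-I)\|\leq2\delta^2,
\]
and so distinct members of $G$ are at distance at least $\delta\geq1/2$.
Partition the unit circle into $13$ arcs of length $2\pi/13<1/2$.
After unitarily diagonalizing an abelian subgroup of $G$, each of its members is determined by the arcs that contain its diagonal entries.
Hence, abelian subgroups have order at most $13^d$.

For nilpotent $N\leq G$, let $c(N)$ be the number of summands in a decomposition of $\mathbb{C}^d$ into irreducible representations of $N$.
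We show that $|N|\leq2^{d-c(N)}13^d$ by induction on $|N|$.
If every summand is one-dimensional, then $N$ is abelian, and we are done.
Otherwise, Proposition~\ref{prop.textbook}(ii) shows that some summand is induced from a proper subgroup, and therefore from a maximal subgroup $M$, say of index $p$.
Being normal, $M$ preserves each of the $p$ subspaces that make up this induced representation.
Thus $c(M)\geq c(N)+p-1$, and
\[
|N|=p|M|\leq2^{p-1}\cdot2^{d-c(M)}13^d\leq2^{d-c(N)}13^d.
\qedhere
\]
\end{proof}

Next, we show that characters of small degree can be counted by looking at only some of the conjugacy classes.
The argument is adapted from Brauer and Feit's bound on the number of characters in a block~\cite{BrauerF}, though it requires no block theory.

\begin{lemma}
\label{lem.rank}
Fix a finite group $H$, a prime $p$, and $t\geq1$.
Let $S$ be a set of irreducible characters of $H$ that each satisfy $\chi(1)_p\leq t$, and let $Y$ be the union of the conjugacy classes $K$ with $|K|_p\leq t$.
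Then
\[
|S|\leq|H|_p^2\cdot\dim\operatorname{span}\{\chi|_Y:\chi\in S\}.
\]
\end{lemma}

\begin{proof}
Let $P$ be a Sylow $p$-subgroup of $H$, and let $\mathcal{K}$ be the set of classes whose elements have order prime to $p$.
Define $f\colon H\to\mathbb{C}$ to equal $|P|$ on these classes and $0$ elsewhere.
Every nilpotent subgroup of $H$ takes the form $E\times E'$, where $E$ is a $p$-group and $p\nmid|E'|$.
On this subgroup, $f$ is the integer $|P|/|E|$ times the regular character of the quotient $E$.
By Proposition~\ref{prop.textbook}(iii), $f$ is a virtual character (a fact that goes back to Frobenius).

Consider the matrix $A$ with a row for each $\chi\in S$, a column for each irreducible character $\psi$ of $H$, and entries
\begin{equation}
\label{eq.matrix}
A_{\chi\psi}:=\sum_{K\in\mathcal{K}}\omega_\chi(K)\overline{\psi(K)}=\frac{[H:P]}{\chi(1)}\langle\chi,f\psi\rangle.
\end{equation}
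By Proposition~\ref{prop.textbook}(i), these entries belong to the ring of algebraic integers.
Select a maximal ideal $\mathfrak{p}$ of this ring that contains $p$, and let $R$ be the rank of $A$ modulo $\mathfrak{p}$.
We estimate $R$ from both sides.

The virtual character $f\psi$ satisfies $\langle f\psi,f\psi\rangle\leq|P|^2$, and so every column of $A$ has at most $|P|^2$ nonzero entries.
Now let $\tau$ be the permutation character of $H$ on the cosets of $P$.
It vanishes outside the conjugates of $P$, and hence on every class in $\mathcal{K}$ except $\{1\}$.
It follows that
\[
\sum_\psi A_{\chi\psi}\langle\tau,\psi\rangle=\sum_{K\in\mathcal{K}}\omega_\chi(K)\overline{\tau(K)}=[H:P]\notin\mathfrak{p},
\]
and so no row of $A$ vanishes modulo $\mathfrak{p}$.
Consequently, if we select $R$ columns that span the column space modulo $\mathfrak{p}$, then their supports cover $S$.
This gives $|S|\leq|P|^2R$.

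On the other hand, suppose $K\not\subseteq Y$ and $\chi\in S$.
Then $|K|_p>\chi(1)_p$, and so dividing the identity $\chi(1)\omega_\chi(K)=|K|\chi(K)$ by $\chi(1)_p$ shows that $\omega_\chi(K)\in\mathfrak{p}$.
Thus, only the classes in $Y$ contribute to the sum in~\eqref{eq.matrix} modulo $\mathfrak{p}$, and $R$ is at most the rank modulo $\mathfrak{p}$ of $[\omega_\chi(K)]_{\chi\in S,K\subseteq Y}$.
By considering minors, this is at most the rank of the same matrix over $\mathbb{C}$.
Rescaling its rows and columns then gives $R\leq\dim\operatorname{span}\{\chi|_Y:\chi\in S\}$.
\end{proof}

For a group of matrices, the classes in $Y$ all meet a short list of centralizers.
This leads to the replacement step in our plan.

\begin{lemma}
\label{lem.descent}
Let $H\leq\operatorname{U}(d)$ be finite, put $t:=\lfloor\sqrt{d}\rfloor$, and factor $t!=\prod_pp^{\nu_p}$.
Among any two distinct primes, there is one, say $p$, for which some $p$-subgroup $Q\leq H$ (possibly trivial) satisfies
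\[
|H|_p\leq p^{\nu_p}|Q|,
\qquad
r_d(H)\leq2|H|_p^2\cdot d^{2\nu_p}\cdot r_d(C_H(Q)).
\]
\end{lemma}

\begin{proof}
A positive integer that is at most $d$ cannot have two coprime divisors greater than $t$.
Hence, for one of the two primes, say $p$, the set $S$ of irreducible characters with $\chi(1)\leq d$ and $\chi(1)_p\leq t$ has size at least $r_d(H)/2$.

Let a Sylow $p$-subgroup $P\leq H$ act on $\mathbb{C}^{d\times d}$ by conjugation, and let $\mathcal{Q}$ consist of those kernels of subrepresentations that have index at most $p^{\nu_p}$ in $P$.
The irreducible subrepresentations fall into at most $d^2$ isomorphism classes, and so they have at most $d^2$ different kernels, one of which is $P$ (from the scalar matrices).
Each $Q\in\mathcal{Q}$ is obtained by successively intersecting $P$ with some of these kernels.
Every intersection that changes the subgroup multiplies its index by at least $p$, and so a list of $\nu_p$ kernels suffices, with repeats allowed.
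Thus, $1\leq|\mathcal{Q}|\leq d^{2\nu_p}$.

Now consider a class $K$ of $H$ with $|K|_p\leq t$.
The sizes of the $P$-orbits in $K$ are powers of $p$ that sum to $|K|$, and so some orbit $O$ has size at most $|K|_p\leq t$.
The matrices in $O$ span a subrepresentation, whose kernel $Q$ is the kernel of the permutation action of $P$ on $O$.
Then $[P:Q]$ divides $t!$, meaning $Q\in\mathcal{Q}$.
Since $O\subseteq C_H(Q)$, the class $K$ meets $C_H(Q)$.

It follows that a class function that vanishes on $C_H(Q)$ for every $Q\in\mathcal{Q}$ also vanishes on the set $Y$ of Lemma~\ref{lem.rank}.
Therefore,
\[
\dim\operatorname{span}\{\chi|_Y:\chi\in S\}
\leq\sum_{Q\in\mathcal{Q}}\dim\operatorname{span}\{\chi|_{C_H(Q)}:\chi\in S\}
\leq\sum_{Q\in\mathcal{Q}}r_d(C_H(Q)),
\]
where the last step holds since each $\chi|_{C_H(Q)}$ is a sum of irreducible characters of degree at most $d$.
Select the $Q$ with the largest term, and apply Lemma~\ref{lem.rank}.
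\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.count}]
We may assume that $G$ has a nontrivial irreducible representation of degree at most $d$.
It is faithful by simplicity, and after adding trivial summands, it identifies $G$ with a subgroup of $\operatorname{U}(d)$.

Put $H_0:=G$.
As long as $|H_{i-1}|$ has two distinct prime divisors outside $\{p_1,\ldots,p_{i-1}\}$, apply Lemma~\ref{lem.descent} to $H_{i-1}$ and these two primes to obtain a prime $p_i$ and a subgroup $Q_i$, and put
\[
H_i:=C_{H_{i-1}}(Q_i),
\qquad
a_i:=|H_{i-1}|_{p_i}\geq2.
\]
The $p_i$ are distinct divisors of $|G|$, and so the process stops at some $H_\ell$.
Put $a:=a_1\cdots a_\ell$.

For $i<j$, the subgroup $Q_j\leq H_i$ centralizes $Q_i$.
Since their orders are coprime, these subgroups generate the nilpotent group $Q_1\times\cdots\times Q_\ell$, and so Lemma~\ref{lem.nilpotent} gives
\[
a\leq\prod_{i=1}^\ell p_i^{\nu_{p_i}}|Q_i|\leq t!\cdot26^d.
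\]
Next, $|H_\ell|_{p_i}\leq a_i$ for every $i$, and $|H_\ell|$ has at most one other prime divisor, whose Sylow subgroup has order at most $26^d$ by Lemma~\ref{lem.nilpotent}.
Hence, $r_d(H_\ell)\leq|H_\ell|\leq a\cdot26^d$.
We now multiply the bounds from Lemma~\ref{lem.descent}, using $2a_i^2\leq a_i^3$ and $\sum_p\nu_p\leq\log_2t!$:
\begin{equation}
\label{eq.final}
r_d(G)\leq a^3\cdot d^{2\log_2t!}\cdot r_d(H_\ell)\leq26^{5d}\cdot(t!)^4\cdot d^{2\log_2t!}.
\end{equation}
Since $\log t!\leq\sqrt{d}\log d$, we conclude that $\log r_d(G)\lesssim d+\sqrt{d}\log^2d\lesssim d$.
\end{proof}

\section{An application to Gaussian Cayley matrices}

We take each $\pi\in\Sigma$ to be a unitary representation.
Since $\rho$ is unitarily equivalent to a direct sum in which every $\pi\in\Sigma$ appears, we have
\begin{equation}
\label{eq.blocks}
\|X_G\|=\max_{\pi\in\Sigma}\|X_\pi\|,
\qquad
X_\pi:=\sum_{g\in G}x_g\pi(g).
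\end{equation}
As in~\cite{BKMZ}, we take a union bound over these blocks.
We merge it with the standard net argument (see Chapter~4 in~\cite{Vershynin}), so that only variances need to be computed.

\begin{lemma}
\label{lem.upper}
Every finite group $G$ of order $n$ satisfies $\mathbb{E}\|X_G\|\leq2\sqrt{n}\,(m(G)+5)$.
\end{lemma}

\begin{proof}
By comparing volumes, the unit sphere of $\mathbb{C}^{d_\pi}$ has a $\frac14$-net $\mathcal{N}_\pi$ of size at most $9^{2d_\pi}$.
Moving unit vectors $u$ and $v$ to nearest points of $\mathcal{N}_\pi$ changes $v^*X_\pi u$ by at most $\frac12\|X_\pi\|$, and so~\eqref{eq.blocks} gives
\[
\frac{\|X_G\|}{2\sqrt{n}}\leq\max_{\pi\in\Sigma}\max_{u,v\in\mathcal{N}_\pi}\xi_{\pi,u,v},
\qquad
\xi_{\pi,u,v}:=\frac{1}{\sqrt{n}}\operatorname{Re}(v^*X_\pi u).
\]
Each $\xi=\xi_{\pi,u,v}$ is a centered Gaussian variable, and by Schur orthogonality, its variance is at most $\frac1n\sum_{g\in G}|v^*\pi(g)u|^2=1/d_\pi$.
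For $y\geq0$, direct integration then gives
\[
\mathbb{E}(\xi-y)_+\leq\mathbb{E}[\xi\mathbf{1}_{\xi>y}]\leq\frac{1}{\sqrt{d_\pi}}e^{-d_\pi y^2/2}.
\]
Given $s\geq0$, we apply the pointwise bound $\max\xi\leq y+\sum(\xi-y)_+$ with $y:=s+5$ to obtain
\[
\frac{\mathbb{E}\|X_G\|}{2\sqrt{n}}
\leq s+5+\sum_{\pi\in\Sigma}\frac{9^{4d_\pi}}{\sqrt{d_\pi}}e^{-d_\pi(s+5)^2/2}
\leq s+5+\sum_{\pi\in\Sigma}\frac{1}{\sqrt{d_\pi}}e^{-d_\pi s^2/2},
\]
since $9^4\leq e^{25/2}$.
Now take the infimum over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
The trivial representation alone gives
\[
\mathbb{E}\|X_G\|\geq\mathbb{E}\bigg|\sum_{g\in G}x_g\bigg|\asymp\sqrt{n},
\qquad
m(G)\geq\inf_{s\geq0}\big(s+e^{-s^2/2}\big)=1.
\]
The latter bound and Lemma~\ref{lem.upper} imply $\mathbb{E}\|X_G\|\leq12\sqrt{n}\cdot m(G)$.
Since $|\Sigma|\leq n$, the choice $s=\sqrt{2\log n}$ from~\cite{BKMZ} gives $m(G)\leq\sqrt{2\log n}+1\lesssim\sqrt{\log n}$.
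This proves the chain of inequalities.

For (a), it remains to show that $\sqrt{n\log n}\lesssim\mathbb{E}\|X_G\|$.
Here, $\Sigma$ consists of $n$ characters of degree one.
The real functions $\phi_\chi:=(\operatorname{Re}\chi+\operatorname{Im}\chi)/\sqrt{n}$, known as the Hartley basis, satisfy
\[
\sum_{g\in G}\phi_\chi(g)\phi_\psi(g)=\operatorname{Re}\langle\chi,\psi\rangle+\operatorname{Im}\langle\chi,\overline{\psi}\rangle=\mathbf{1}_{\chi=\psi}.
\]
Hence, the $n$ variables $\eta_\chi:=\sum_{g\in G}x_g\phi_\chi(g)$ are independent standard Gaussians, and so $\mathbb{E}\max_\chi|\eta_\chi|\asymp\sqrt{\log n}$ (Section~3.3 in~\cite{LedouxT}).
Since $|X_\chi|\geq\sqrt{n/2}\,|\eta_\chi|$, the claim follows from~\eqref{eq.blocks}.

For (b), it remains to show that $m(G)\lesssim1$.
Take $C$ from Theorem~\ref{thm.count}, and put $s:=\sqrt{2(C+1)}$.
Then
\[
m(G)\leq s+\sum_{d=1}^\infty r_d(G)e^{-(C+1)d}\leq s+\sum_{d=1}^\infty e^{-d}\leq s+1.
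\qedhere
\]
\end{proof}

\section{Discussion}

Section~3 takes more space than the case check in~\cite{BKMZ}, but it also replaces everything on which that check rests, namely, the classification and the representation theory of the individual families.
Simplicity enters only twice: it makes nontrivial representations faithful, and it rules out an abelian normal subgroup in Lemma~\ref{lem.nilpotent}.
For an arbitrary finite group $G\leq\operatorname{U}(d)$ whose nilpotent subgroups have order at most $b$, the proof of~\eqref{eq.final} gives
\[
r_d(G)\leq b^5\cdot e^{O(\sqrt{d}\log^2d)}.
\]
This is the promised substitute for Proposition~\ref{prop.lp}.

The authors of~\cite{BKMZ} asked for an elementary proof of Proposition~\ref{prop.bkmz}.
Our argument shows that Theorem~\ref{thm.main} does not need that stronger statement, but it does not prove it.
We also do not know whether the descent through centralizers can be made to count characters of all degrees.

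\end{document}
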